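# Pure integer representations of mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed-integer recourse models with $m$ recourse constraints, rational data and a finite value function. Such a value function is always the expectation of a pure integer value function with a randomly disturbed right-hand side. We prove that this is possible without new tender variables if and only if every jump of the value function involves one constraint and every kink at most two. For a model with $m$ products and a single batch, the least number of tender variables is of order $2^{m/2}$. If the technology matrix may also be random, with finitely many values, then $m$ tender variables per realization suffice for every continuous value function, and in general fewer do not.

**Key words:** mixed-integer recourse, value function, tender variables, randomized rounding

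**Mathematics Subject Classification:** 90C15, 90C11

## 1. Introduction

We study the two-stage problem

$$\min_x\{cx+\mathcal Q(x): x\in X\},\qquad \mathcal Q(x):=\mathbb E_\omega[v(\omega-Tx)],$$

with second-stage value function

$$\begin{array}{lll} v(s):= & \min_{y,z} & qy+\bar qz\\ & \text{s.t.} & Wy+\bar Wz\ge s\\ && (y,z)\in C,\quad y\in\mathbb R_+^{n_1},\ z\in\mathbb Z_+^{n_2},\end{array}\qquad s\in\mathbb R^m. \tag{1}$$

Here $\omega$ is a random vector with finite mean, and the polyhedron $C$ holds the side constraints. Throughout, the data of (1) are rational and $v$ is finite on $\mathbb R^m$. One may think of $s$ as the shortages of $m$ products, to be covered by batches $z$ and fractional production $y$. The first-stage decision affects the second stage only through the $m$ *tender variables* $Tx$.

For $m=1$, van der Vlerk [15, Lemma 2.1] found that fractional production can be traded for noise. Suppose that $v(s)=0$ for $s\le0$ and $v(s+1)=v(s)+1$ for $s\ge0$. Then the restriction of $v$ to $[0,1]$ is the distribution function of a random variable $\xi$, and

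$$v(s)=\mathbb E_\xi\big[\lceil s-\xi\rceil^+\big],\qquad s\in\mathbb R. \tag{2}$$

He interprets the right-hand side as a 'virtual' production technology, and uses it to transfer results on simple integer recourse to the mixed-integer model.

We ask which models with several constraints have such a virtual technology. That is, we look for identities

$$v(s)=\mathbb E\,[v_0(Ms-\xi)],\qquad s\in\mathbb R^m, \tag{3}$$

in which $v_0$ is a pure integer value function. With $\xi$ independent of $\omega$, such an identity turns $\mathcal Q$ into a pure integer recourse function with right-hand side $M\omega-\xi$ and technology matrix $MT$. Its tender variables correspond to the nonzero rows of $M$, where proportional rows count once.

It is easy to see that some identity (3) exists (Lemma 2.1). The real question is which tender variables it needs. We obtain the following answers.

(i) The original tender variables suffice if and only if every jump of $v$ involves one constraint and every kink at most two (Theorem 4.1). This covers all continuous value functions with $m=2$, but not all with $m=3$. A tender variable may be used in several rows, with either sign, and side constraints may be disturbed too.

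(ii) For the $m$-product version of mixed-integer simple recourse with one joint batch, the least number of tender variables lies between $0.8\cdot2^{m/2}$ and $2.2\cdot 2^{m/2}$ for $m\ge2$ (Theorem 4.2).

(iii) If $M$ may be random with finitely many values, then $m$ tender variables per realization suffice for every continuous $v$. This number is best possible (Theorem 4.3).

To our knowledge, (2) has not been extended to general models before. Later work on mixed-integer recourse gives approximations with error bounds, see e.g. [10, 13]. Deterministic closed forms for integer and mixed-integer value functions are given in [4, 5]. The rectangular structure of pure integer recourse in the space of tender variables underlies the algorithms of [1, 14].

The condition in (i) also turns out to characterize bounded variation of $v$ on boxes in the sense of Hardy and Krause. Kinks are known to destroy this property in examples [12], and two-stage integrands lack it in general [9].

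Section 2 describes the jumps and kinks of $v$ and shows how they restrict $M$. In Section 3 we construct an unbiased random rounding that respects a given family of hyperplanes; this is our main tool. Results (i)–(iii) are proved in Section 4, and Section 5 concludes.

## 2. Analysis of the value function

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-one vector. Rounding is componentwise.

Add the inequality $t\ge qy+\bar qz$ to the constraints of (1), and remove $y$ by Fourier–Motzkin elimination. This gives

$$v(s)=\min_{z\in Z(s)}\ \max_{i\in I}\big(\lambda_is+\alpha_i(z)\big),\qquad Z(s):=\{z\in\mathbb Z^{n_2}:\mu_js\le\beta_j(z),\ j\in J\}, \tag{4}$$

with finite sets $I\neq\emptyset$ and $J$, vectors $\lambda_i,\mu_j\ge0$, and affine functions $\alpha_i,\beta_j$. After scaling the costs and the inequalities, all coefficients are integers. The minimum is attained, since all objective values lie in the discrete set $\bigcup_i(\lambda_is+\mathbb Z)$.

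If $s'\le s$ is close to $s$, then $Z(s')=Z(s)$. Hence $v$ is *continuous from below*: $v(s')\to v(s)$ as $s'\to s$ with $s'\le s$.

Let $\mathcal A$ be the family of hyperplanes $\{s:as=k\}$, where $k\in\mathbb Z$ and $a$ is a unit vector, a nonzero $\mu_j$, or a nonzero difference $\lambda_i-\lambda_{i'}$. This family is locally finite and invariant under translation by $\mathbb Z^m$. It cuts $\mathbb R^m$ into open *cells*. On a cell, both $Z(s)$ and the order of the numbers $\lambda_is+k$, $i\in I$, $k\in\mathbb Z$, are constant. Thus $v$ is affine on each cell.

Consider two cells with a common facet, on which $v$ equals the affine functions $\ell$ and $\ell'$, respectively, with $\ell\neq\ell'$. We call the facet a *kink* if $\ell=\ell'$ on it, and a *jump* otherwise. It *involves* constraint $i$ if the $i$th entry of its normal is nonzero. Which hyperplanes carry kinks or jumps depends only on $v$, not on the choice of (4).

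**Example 2.1** Let $q>1$ be rational, and consider

$$v(s)=\min\Big\{q\sum_{i=1}^my_i+z:\ y_i+z\ge s_i,\ i=1,\dots,m,\quad y\in\mathbb R^m_+,\ z\in\mathbb Z_+\Big\}.$$

We call this the *joint batch model*, since a batch contains one unit of every product. For $m=1$ it is the mixed-integer simple recourse model of [15]. With $f(z):=\sum_i(s_i-z)^+$ we have

$$v(s)=\min_{z\in\mathbb Z_+}\{z+qf(z)\}=\sum_{z=0}^\infty\min\{1,qf(z)\}. \tag{5}$$

This is clear for $s\le0$. Otherwise, put $r:=\lceil\max_is_i\rceil-1$. For $z<r$ we have $f(z)\ge f(z+1)+1$, and for $z>r$ we have $f(z)=0$. So both expressions equal $r+\min\{1,qf(r)\}$.

For nonempty $S\subset\{1,\dots,m\}$, write $s(S):=\sum_{i\in S}s_i$. Near the point with $s_i=1/(q|S|)$ for $i\in S$ and $s_i=-1$ otherwise, $v(s)=\min\{1,q\,s(S)\}$. Hence every nonzero 0/1 vector is the normal of a kink. ◁

**Definition 2.1** A *pure representation* of $v$ consists of a function $v_0(t)=\min\{q_0z:W_0z\ge t,\ z\in\mathbb Z^n\}$ with rational data, a matrix $M$, and a bounded random vector $\xi$, such that (3) holds for every $s$. Its *width* is the number of nonzero rows of $M$, where proportional rows count once. It is *axial* if every row of $M$ is a multiple of a unit vector.

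Zero rows of $M$ model side constraints, including sign restrictions. The width is the number of tender variables, and an axial representation introduces no new ones.

**Lemma 2.1** *Every value function (1) has a pure representation of width at most $|I|+|J|$.*

PROOF. Let $U$ be uniform on $(0,1)$. Then $v(s)=\mathbb E\lceil v(s)-U\rceil$. By (4), $\lceil v(s)-U\rceil$ equals

$$\min\{t:\ t-\alpha_i(z)\ge\lambda_is-U\ (i\in I),\quad \beta_j(z)\ge\mu_js\ (j\in J),\quad (t,z)\text{ integer}\}.\qquad\square$$

Next we derive a necessary condition on $M$. The proof uses the familiar estimate of the Fourier transform of a polyhedron by repeated application of the divergence theorem, see e.g. [6].

**Lemma 2.2** *Let $\mathcal M\subset\mathbb R^m$ be finite, and let $O$ be a bounded open box. Suppose that, almost everywhere on $O$, the function $v$ is an integral of indicator functions of polyhedra*

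$$P=\{s: b_a\le as\le b'_a,\ a\in\mathcal M\}$$

*with respect to a finite signed measure. Then the normal of each jump meeting $O$ is a multiple of a vector in $\mathcal M$. The normal of each kink meeting $O$ is a linear combination of at most two such vectors.*

PROOF. Consider a jump or kink with unit normal $n$. Put $k=1$ for a jump and $k=2$ for a kink. Choose a relative interior point of it in $O$, at which $\ell\ne\ell'$ in the case of a jump, and take this point as the origin. Let $\chi\ge0$ be smooth with small support and $\chi(0)>0$. Define

$$J_N(g):=\int g(s)\chi(s)e^{\mathrm iNns}\,ds .$$

On the support of $\chi$ we have $v=\ell+(\ell'-\ell)1_{\{ns>0\}}$ almost everywhere. Let $\Gamma(\tau)$ be the integral of $(\ell'-\ell)\chi$ over $\{ns=\tau\}$. Since $J_N(\ell)$ decays faster than any power of $N$, integration by parts gives

$$J_N(v)=\mathrm i\,\Gamma(0)N^{-1}-\Gamma'(0)N^{-2}+O(N^{-3}).$$

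For a jump, $\Gamma(0)\neq0$. For a kink, $\ell'-\ell$ is a nonzero multiple of $ns$, so that $\Gamma(0)=0\ne\Gamma'(0)$. Thus $J_N(v)$ has exact order $N^{-k}$.

Suppose that $n$ is not a combination of $k$ or fewer vectors of $\mathcal M$. Let $P$ be full-dimensional, and let $G$ be a face of $P$ of codimension at most $k$. The direction space of $G$ is the orthogonal complement of at most $k$ vectors of $\mathcal M$. It therefore contains a vector $d$ with $nd=1$, which can be chosen from a finite set that does not depend on $P$. For smooth $\psi$ with compact support,

$$\int_G\psi e^{\mathrm iNns}=\frac1{\mathrm iN}\Big(\sum_{G'}(d\,\nu_{G'})\int_{G'}\psi e^{\mathrm iNns}-\int_G(\partial_d\psi)e^{\mathrm iNns}\Big),$$

where $G'$ runs over the at most $2|\mathcal M|$ facets of $G$, with outer unit normals $\nu_{G'}$ in the direction space of $G$.

Starting from $G=P$ and $\psi=\chi$, we can apply this formula $k+1$ times in succession. Hence $J_N(1_P)=O(N^{-k-1})$, uniformly in $P$. Integration over $P$ gives $J_N(v)=O(N^{-k-1})$, a contradiction. □

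**Corollary 2.1** *In every pure representation of $v$, the normal of each jump is a multiple of a row of $M$, and the normal of each kink is a linear combination of at most two rows of $M$.*

PROOF. Scale the rows so that $W_0$ is integral. Then $v_0(t)=v_0(\lceil t\rceil)$. For $s$ in a bounded box, $\lceil Ms-\xi\rceil$ takes finitely many values $k$, so that

$$v(s)=\sum_k v_0(k)\Pr\{k-\mathbf 1<Ms-\xi\le k\}. \tag{6}$$

Terms with infinite $v_0(k)$ have probability zero and are omitted. Now apply Lemma 2.2. □

## 3. Unbiased rounding

To represent $v$, we will round $s$ to a random point that has mean $s$ and lies in the same affine piece of $v$. A pure integer program has to be able to find this point. Hence the rounding may depend on $s$ only through comparisons of the tender variables with thresholds.

### 3.1 Random step maps

**Definition 3.1** Let $B$ be a random invertible rational $m\times m$ matrix with finitely many values. A random map $\phi:\mathbb R^m\to\mathbb R^m$ is a *random step map with basis $B$* if for every bounded set $S$ the following holds. There are a nonrandom number of *thresholds* $\theta_1,\dots,\theta_L$, each a random variable without atoms, such that $\phi$ is constant on the intersection of $S$ with each cell of the hyperplanes $(Bs)_i=\theta_l$. Moreover, these constants belong to a nonrandom finite subset of $\mathbb Q^m$.

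The map is *axial* if $B$ is a nonrandom multiple of the identity. It is *periodic* if $\phi(s+B^{-1}k)=\phi(s)+B^{-1}k$ for all $k\in\mathbb Z^m$.

A given $s$ almost surely lies on none of the hyperplanes $(Bs)_i=\theta_l$, so the values of $\phi$ on them are immaterial.

**Definition 3.2** Let $\mathcal H$ be a family of hyperplanes. Write $w\preceq s$ if $w$ lies in every closed half-space that contains $s$ and is bounded by a member of $\mathcal H$. A random step map $\phi$ *rounds $\mathcal H$ on $K$* if, for every $s\in K$,

$$\phi(s)\preceq s\ \text{ almost surely},\qquad \mathbb E[\phi(s)]=s.$$

We call $\mathcal H$ *sparse* if each of its normals has at most two nonzero entries.

**Example 3.1** Let $d\in\mathbb Q^m$ with $|d_i|\ge1$ for all $i$, and let $V$ be uniform on $(-1,1)$. The map

$$\phi_i(s):=d_i\operatorname{sign}(s_i/d_i-V),\qquad i=1,\dots,m,$$

is axial, has mean $s$ on $[-1,1]^m$, and weakly preserves the order of the numbers $s_i/d_i$. So it rounds the hyperplanes $s_i/d_i=s_k/d_k$ on $[-1,1]^m$. This is classical threshold rounding [3, 11].

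Rounding each coordinate separately already fails for the lines $s_2=s_1$ and $s_2=2s_1$. It would force $\phi_1(2t)=2\phi_1(t)$ for almost all $|t|\le1/2$, and a function with finitely many values then vanishes almost everywhere on $[-1,1]$. ◁

We will need to locate $s$ approximately, with an error whose distribution does not depend on the basis. The next lemma adapts subtractive dithering [8] to this purpose.

**Lemma 3.1** *Let $\mathcal B$ be a finite set of invertible rational matrices, and let $\varepsilon>0$. There are a rational $\delta>0$ and random maps $c_B$, $B\in\mathcal B$, such that:*

*(i) $c_B$ is constant on the cells of a uniformly shifted grid of mesh $\delta$ in the coordinates $Bs$, and commutes with translations by $\delta B^{-1}\mathbb Z^m$;*

*(ii) $\|c_B(s)-s\|\le\varepsilon$, and the distribution of $c_B(s)$ does not depend on $B$.*

PROOF. Let $U_B$, $B\in\mathcal B$, be independent and uniform on $[0,1)^m$, and put

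$$c_B(s):=\delta B^{-1}\big(\lceil Bs/\delta-U_B\rceil+U_B\big)+\delta\sum_{A\in\mathcal B,\,A\ne B}A^{-1}U_A .$$

For every $x$, the vector $\lceil x-U_B\rceil+U_B-x$ is uniform on $[0,1)^m$. Hence $c_B(s)-s$ is distributed as $\delta\sum_{A\in\mathcal B}A^{-1}U_A$. The bound holds for small $\delta$. □

### 3.2 Construction of the rounding

For a family $\mathcal H$ and a point $p$, let $\mathcal H_p:=\{H-p:\ p\in H\in\mathcal H\}$. We first show that roundings of these local families can be patched together.

**Lemma 3.2** *Let $\mathcal H$ be a locally finite family of rational hyperplanes. Assume that either*

*(a) $K$ is compact, or*

*(b) $K=\mathbb R^m$ and $\mathcal H$ is invariant under translation by $\mathbb Z^m$.*

*If each $\mathcal H_p$, $p\in K$, can be rounded on $[-1,1]^m$, then some random step map $R$ rounds $\mathcal H$ on $K$. It can be chosen axial if the local maps are axial, and periodic in case (b).*

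PROOF. There are finitely many distinct families $\mathcal H_p$, $p\in K$, say $\mathcal L_1,\dots,\mathcal L_n$. Let $\phi_1,\dots,\phi_n$ round them, and let $\kappa\ge1$ bound the norms of these maps on $[-1,1]^m$. If they are axial, take the identity as their basis.

For $p'\in K$, choose a rational $h>0$ such that the cube of radius $(n\kappa+1)h$ around $p'$ meets only hyperplanes through $p'$. Choose a rational point $p$ on all these hyperplanes with $\|p-p'\|<h/2$. Then $\mathcal H_p=\mathcal H_{p'}$, and

$$\text{the cube of radius } n\kappa h \text{ around } p \text{ meets only hyperplanes through } p. \tag{7}$$

Call $(p,h)$ a *chart*. The open cubes of radius $h/2$ around the points $p$ cover $K$. Retain a finite subcover in case (a), and the integer translates of a finite cover of $[0,1]^m$ in case (b). Let $h_0$ be the least $h$ retained.

To each point $c$ within distance $h_0/4$ of $K$, assign measurably a chart $(p_c,h_c)$ with $\|c-p_c\|<3h_c/4$. In case (b), make the assignment commute with integer translations. Other points receive one fixed chart. Define $j(c)$ by $\mathcal H_{p_c}=\mathcal L_{j(c)}$.

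Now draw $j$ uniformly from $\{1,\dots,n\}$, and then draw $\phi_j$ together with its basis $B$. Independently, draw the maps of Lemma 3.1 for $\varepsilon=h_0/4$ and the set of all possible bases. With $c:=c_B(s)$, define

$$R(s):=p_c+1_{\{j(c)=j\}}\,n\,h_c\,\phi_j\Big(\frac{s-p_c}{h_c}\Big).$$

On a bounded set only finitely many charts occur, so $R$ is a random step map with basis $B$.

Fix $s\in K$. Then $\|s-p_c\|<h_c$. By Lemma 3.1(ii), $c$ is independent of $(j,\phi_j,B)$. Therefore

$$\mathbb E[R(s)\mid c]=p_c+\frac1n\,n\,h_c\,\frac{s-p_c}{h_c}=s .$$

Both $s$ and $R(s)$ lie in the cube (7) of the chart $(p_c,h_c)$. So the relation $R(s)\preceq s$ needs to be checked only for hyperplanes through $p_c$. It is trivial if $R(s)=p_c$, and otherwise it follows from the corresponding property of $\phi_{j(c)}$.

In case (b), $R$ commutes with translations by $\mathbb Z^m\cap\delta B^{-1}\mathbb Z^m$. For a suitable integer $N$, this lattice contains $NB^{-1}\mathbb Z^m$ for every possible $B$. Thus $R$ is periodic with basis $B/N$. □

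The local families are handled by induction. When their only common point is the origin, we patch on an annulus and then average over its scale.

**Lemma 3.3** *Every finite family $\mathcal L$ of rational hyperplanes through the origin can be rounded on $[-1,1]^m$. If $\mathcal L$ is sparse, the map can be chosen axial.*

PROOF. We use induction on $m+|\mathcal L|$. Say that $\mathcal L$ *splits* if the coordinates can be divided into two nonempty groups such that each normal is supported in one group. In that case we round both groups separately, by the induction hypothesis. Let $D$ be the intersection of the members of $\mathcal L$, with $D=\mathbb R^m$ if $\mathcal L$ is empty.

*Case 1: $D\ne\{0\}$ and $\mathcal L$ is sparse.* Join two coordinates if some normal is supported on both. We may assume that this graph is connected, since otherwise $\mathcal L$ splits. Take a rational $d\in D\setminus\{0\}$. If $i$ and $k$ are joined, then $d_i=0$ if and only if $d_k=0$. Hence all entries of $d$ are nonzero, and every member of $\mathcal L$ has the form $s_i/d_i=s_k/d_k$. After scaling $d$, Example 3.1 applies. This includes the base case $m=1$, $\mathcal L=\emptyset$.

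*Case 2: $D\ne\{0\}$ and $\mathcal L$ is not sparse.* Then $m\ge3$. Make a rational change of coordinates that puts one axis in $D$. In the new coordinates $\mathcal L$ splits, so some map $\phi$ rounds it on the unit cube. For large rational $r$, the map $r\phi(\cdot/r)$ rounds it on a set containing the original cube.

*Case 3: $D=\{0\}$.* For $p\ne0$, $\mathcal L_p$ is a proper subfamily of $\mathcal L$. By induction and Lemma 3.2, a map $R$ with basis $B$ rounds $\mathcal L$ on $K:=\{s:1/2\le\|s\|\le3\}$. It is axial if $\mathcal L$ is sparse. Independently of $(R,B)$, draw new maps as in Lemma 3.1 with $\varepsilon=1/4$, and put

$$\chi(s):=1_{\{\|c_B(s/2)\|\le1\}}-1_{\{\|c_B(s)\|\le1\}} .$$

If $\|c_B(s)\|\le1$, then $\|c_B(s/2)\|\le7/8$. So $\chi(s)\in\{0,1\}$. Moreover, $\chi(s)=1$ implies $3/4<\|s\|\le5/2$, and hence $s\in K$. The probability $\Theta(s):=\Pr\{\|c_B(s)\|\le1\mid R,B\}$ is nonrandom by Lemma 3.1(ii). Consequently,

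$$\mathbb E[\chi(s)R(s)]=\big(\Theta(s/2)-\Theta(s)\big)\,s,\qquad s\in\mathbb R^m .$$

Let $\tau$ be uniform on $(0,4\ln2)$ and independent of everything else, and define

$$\phi(s):=4\,\chi(s/\tau)\,R(s/\tau).$$

Since $\chi R$ vanishes outside a fixed bounded set, it has a fixed finite set of values and needs only a fixed number of thresholds on all of $\mathbb R^m$. Thus $\phi$ is a random step map with basis $B$.

All hyperplanes pass through the origin, so $0\preceq s$, and $\preceq$ is unaffected by positive scaling of either side. Hence $\phi(s)\preceq s$ almost surely. Clearly $\phi(0)=0$.

For $0<\|s\|\le1$, the function $g(\tau):=\Theta(s/\tau)$ equals $0$ for small $\tau$ and $1$ for $\tau\ge4/3$. Therefore

$$\mathbb E[\phi(s)]=\frac{s}{\ln2}\int_0^{4\ln2}\frac{g(2\tau)-g(\tau)}{\tau}\,d\tau=\frac{s}{\ln2}\int_{4\ln2}^{8\ln2}\frac{g(\tau)}{\tau}\,d\tau=s.\qquad\square$$

Lemma 3.3 and case (b) of Lemma 3.2 together give the main result of this section.

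**Theorem 3.1** *Let $\mathcal H$ be a locally finite family of rational hyperplanes that is invariant under translation by $\mathbb Z^m$. Then some periodic random step map rounds $\mathcal H$ on $\mathbb R^m$. If $\mathcal H$ is sparse, this map can be chosen axial.* □

## 4. Pure integer recourse representation

We first show that a fixed integer program can carry out the rounding.

**Lemma 4.1** *Let $R$ be a periodic random step map with basis $B$. There are an integer $N\ge1$ and a system $W_0u\ge Ms-\xi$ in integer variables $u$, among them the components of a vector $Nw$, with the following properties.*

*(i) $W_0$ is rational and nonrandom, and $\xi$ is bounded.*

*(ii) $M$ is determined by $B$, and its nonzero rows are, up to sign, rows of $B$.*

*(iii) For every $s$, almost surely, the system is feasible and all its solutions have $w=R(s)$.*

PROOF. Suppose first that $B$ is nonrandom. By periodicity, there are thresholds $\theta_1,\dots,\theta_L\in[0,1)$ such that $R$ is constant on the cells of the hyperplanes $(Bs)_i\in\theta_l+\mathbb Z$. Introduce integer variables $n_{il}$ with

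$$(Bs)_i-\theta_l\le n_{il}\le(Bs)_i-\theta_l+1 .$$

Almost surely they are uniquely determined, and they identify the cell of $s$.

Put $\bar n:=(n_{11},\dots,n_{m1})$. The pattern $\pi:=(n_{il}-n_{i1})_{i,l}$ belongs to $\Pi:=\{-1,0,1\}^{m\times L}$. By periodicity, $R(s)=B^{-1}\bar n+\rho_\pi$, where each $\rho_\pi$ is a random vector with finitely many rational values that does not depend on $s$. For patterns that do not occur, set $\rho_\pi=0$.

Let the integer $\Gamma$ be at least twice the norm of each of these values. With binary variables $b_\pi$, impose

$$\sum_{\pi\in\Pi}b_\pi=1,\qquad n_{il}-n_{i1}=\sum_{\pi\in\Pi}\pi_{il}b_\pi,\qquad \|w-B^{-1}\bar n-\rho_\pi\|\le\Gamma(1-b_\pi)\quad(\pi\in\Pi).$$

These linear constraints are feasible and force $w=R(s)$. The random data $\theta_l$ and $\rho_\pi$ appear only in the right-hand side. For $N$ take a common denominator of the entries of $B^{-1}$ and of all values of the $\rho_\pi$.

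If $B$ is random, use one such system for each of its values, and let $w$ be the sum of their outputs. In the systems for the values that are not realized, replace $Bs$ by $0$, each $\theta_l$ by $1/2$, and each $\rho_\pi$ by $0$. Their outputs are then zero. □

### 4.1 Keeping the tender variables

The identity (2) rests on the fact that $v$ is locally a distribution function. In several variables, the corresponding notion is bounded variation in the sense of Hardy and Krause. We use the following fact, which is [2, Theorem 3(a) and Lemma 2] after a reflection. If a function on a box $[a,b]$ is continuous from below and has bounded Hardy–Krause variation, then it equals $s\mapsto\nu([s,b])$ for a finite signed measure $\nu$.

**Theorem 4.1** *Let $v$ be a finite value function (1) with rational data. The following statements are equivalent.*

*(i) $v$ has an axial pure representation.*

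*(ii) $v$ has bounded Hardy–Krause variation on every bounded box.*

*(iii) Every jump of $v$ involves one constraint, and every kink at most two.*

PROOF. (i) ⇒ (ii). For axial $M$, each set $\{s:k-\mathbf 1<Ms-\xi\le k\}$ is a product of intervals. Its indicator function has variation at most $3^m$. By (6), the variation of $v$ on the box is at most $3^m\sum_k|v_0(k)|$.

(ii) ⇒ (iii). On a box $[a,b]$ we have $v(s)=\int1_{\{a\le s\le t\}}\,\nu(dt)$. Apply Lemma 2.2, with the unit vectors as $\mathcal M$.

(iii) ⇒ (i). All jumps lie in hyperplanes $s_i\in\mathbb Z/N_0$ for some integer $N_0$. After a change of units in $s$, and with (4) and $\mathcal A$ chosen anew, we may assume that $N_0=1$. Let $\mathcal H$ consist of the members of $\mathcal A$ whose normals have at most two nonzero entries. By Theorem 3.1, an axial periodic map $R$ rounds $\mathcal H$.

For $k\in\mathbb Z^m$ put $D_k:=[k-\mathbf 1,k]$. There are no jumps in the interior of $D_k$. Any two cells of $\mathcal A$ in $D_k$ whose closures share a point are connected by a chain of such cells with common facets through that point. Hence the affine pieces of $v$ in $D_k$ define a continuous function $\bar v_k$ on $D_k$. All kinks lie in members of $\mathcal H$, so $\bar v_k$ is affine on the closure of each cell of $\mathcal H$ in $D_k$. By continuity from below, $v(s)=\bar v_{\lceil s\rceil}(s)$ for all $s$.

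The point $s$ lies in the closure of a cell of $\mathcal H$ in $D_{\lceil s\rceil}$. Since $R(s)\preceq s$, the point $R(s)$ lies in the same closed cell. As $R(s)$ has mean $s$,

$$v(s)=\mathbb E\big[\bar v_{\lceil s\rceil}(R(s))\big]. \tag{8}$$

It remains to write the integrand as the value of a pure integer program. Take $N$ from Lemma 4.1, and a rational $\varepsilon_0\in(0,1)$ with $\varepsilon_0\,\mu_j\mathbf 1<1/N$ for all $j$. Let $w\in D_k\cap\mathbb Z^m/N$ and $w_\varepsilon:=w+\varepsilon(k-w)$. For $0<\varepsilon\le\varepsilon_0$ we have $\lceil w_\varepsilon\rceil=k$, and $\lceil\mu_jw_\varepsilon\rceil$ does not depend on $\varepsilon$. So $Z(w_\varepsilon)=Z(w_{\varepsilon_0})$, and letting $\varepsilon\downarrow0$ in (4) gives

$$\bar v_k(w)=\min_{z\in Z(w_{\varepsilon_0})}\max_{i\in I}\big(\lambda_iw+\alpha_i(z)\big)\in\mathbb Z/N .$$

Now minimize $t$ subject to the system of Lemma 4.1 and

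$$k\ge s,\qquad t\ge\lambda_iw+\alpha_i(z)\ \ (i\in I),\qquad \mu_j\big((1-\varepsilon_0)w+\varepsilon_0k\big)\le\beta_j(z)\ \ (j\in J),$$

with $k$, $z$ and $Nt$ integer. Since $\mu_j\ge0$, the choice $k=\lceil s\rceil$ is optimal. Thus the optimal value is almost surely $\bar v_{\lceil s\rceil}(R(s))$. Each row contains at most one component of $s$, so (8) is an axial pure representation. □

**Corollary 4.1** *The function $v$ has an axial pure representation if*

*(i) $m=1$; or*

*(ii) $m=2$ and $v$ is continuous; or*

*(iii) there is a single continuous variable, and its column $W$ is nonnegative.*

PROOF. Cases (i) and (ii) are immediate. In case (iii), no recourse constraint bounds $y$ from above. Elimination of $y$ therefore gives vectors $\lambda_i$ and $\mu_j$ with at most one nonzero entry, so $\mathcal A$ is sparse. A jump can occur only where $Z(s)$ changes, so its normal is some $\mu_j$. □

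Thus semi-periodicity is not needed for $m=1$, once $v_0$ may be more general than $\lceil\cdot\rceil^+$. By Example 2.1, statement (ii) fails for $m=3$.

**Remark 4.1** Corollary 4.1(ii) becomes false if each recourse constraint must appear exactly once, with its original sign, and the side constraints must be nonrandom. Consider $v(s)=(s_1+s_2)^++\max\{s_1,s_2\}$, which has the form (1). Suppose that $v(s)=\mathbb E[g(s-\xi)]$, where $\xi$ is bounded and $g$ has the form (1) without continuous variables.

Then $g$ is finite, grows at most linearly [7], and is constant on the cells of a grid $\mathbb Z^2/N$. So the Fourier transform of $\partial_1\partial_2g$ has period $a:=2\pi N(1,1)$. Its product with the Fourier transform $\varphi$ of the law of $\xi$ is the transform $\sigma$ of $\partial_1\partial_2v$. Hence

$$\varphi(\eta+a)\,\sigma(\eta)=\varphi(\eta)\,\sigma(\eta+a).$$

Here $\sigma$ is a sum of nonzero multiples of length measure on the lines $\eta_1=\eta_2$ and $\eta_1=-\eta_2$. Comparing both sides near $\eta=0$, we find $\varphi(a)=1$ from the first line and $\varphi(a)=0$ from the second.

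### 4.2 Adding tender variables

If the conditions of Theorem 4.1 fail, the number of new tender variables can be exponential in the size of the model.

**Theorem 4.2** *For $m\ge2$, let $r_m$ be the least width of a pure representation of the joint batch model. Then*

$$\sqrt{2/3}\;2^{m/2}\ \le\ r_m\ \le\ 2^{\lceil m/2\rceil}+2^{\lfloor m/2\rfloor}-2 .$$

*There is a representation whose width equals the upper bound, with one integer variable and one uniform random variable.*

PROOF. Consider a representation of width $r$. By Example 2.1 and Corollary 2.1, $r\ge2$, and each of the $2^m-1$ nonzero 0/1 vectors lies in one of $\binom r2$ two-dimensional subspaces. Such a subspace projects injectively onto some pair of coordinates, so it contains at most three of these vectors. Hence $3\binom r2\ge2^m-1$, which gives $r^2\ge\frac23(2^m-1)+r\ge\frac23\,2^m$.

For the upper bound, divide the products into groups $A_1$ and $A_2$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. In (5), write $f=f_1+f_2$ with

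$$f_k(z):=\sum_{i\in A_k}(s_i-z)^+=\max_{S\subset A_k}\big(s(S)-|S|z\big).$$

Let $U$ be uniform on $(0,1)$. For $a,b\ge0$ we have $\min\{1,a+b\}=\Pr\{a>U\text{ or }b>1-U\}$. By (5), $v(s)$ is therefore the expected number of $z\in\mathbb Z_+$ for which $qf_1(z)>U$ or $qf_2(z)>1-U$. Both $f_1$ and $f_2$ are nonincreasing, so this number is the least $z\in\mathbb Z_+$ for which neither inequality holds. Thus $v(s)$ is the expected value of

$$\begin{array}{lll}\min & z\\ \text{s.t.} & |S|\,z\ge s(S)-U/q, & \emptyset\ne S\subset A_1,\\ & |S|\,z\ge s(S)-(1-U)/q, & \emptyset\ne S\subset A_2,\\ & z\in\mathbb Z_+ .\end{array}$$

This representation has the stated width. □

For $m=1$, the last program has value $\lceil s-U/q\rceil^+$, and we recover [15, Example 2.1].

**Remark 4.2** Already for $m=3$ and continuous $v$, the width cannot be bounded in terms of $m$. The function $\sum_{j=1}^n(s_1+js_2+j^2s_3)^+$ has the form (1), and any three of its $n$ kink normals are linearly independent. By Corollary 2.1, for $n\ge2$ every pure representation has a width $r$ with $r(r-1)\ge n$.

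### 4.3 Random technology matrix

The growth in Theorem 4.2 disappears if the tender variables may vary with the disturbance.

**Theorem 4.3** *Let $v$ be a finite and continuous value function (1) with rational data. Then (3) holds with a fixed pure integer value function $v_0$, a bounded random vector $\xi$, and a random matrix $M$ that takes finitely many values, each of width at most $m$. For $v(s)=\max\{0,s_1,\dots,s_m\}$, the number $m$ cannot be replaced by $m-1$.*

PROOF. By Theorem 3.1, a periodic random step map $R$ rounds $\mathcal A$. Since $v$ is affine on the closure of each cell of $\mathcal A$, we have $v(s)=\mathbb E[v(R(s))]$. Minimize $t$ subject to the system of Lemma 4.1 and

$$t\ge\lambda_iw+\alpha_i(z)\ \ (i\in I),\qquad \mu_jw\le\beta_j(z)\ \ (j\in J),$$

with $z$ and $Nt$ integer. By (4), the optimal value is almost surely $v(R(s))$. The vector $s$ enters only through the $m$ components of $Bs$.

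Now let $v(s)=\max\{0,s_1,\dots,s_m\}$, and suppose that the values $M_1,\dots,M_n$ of $M$ all have width less than $m$. Choose $d_j\ne0$ with $M_jd_j=0$. Conditioning on $M$ writes $v$ as a sum of $n$ locally bounded functions, the $j$th of which is constant in the direction $d_j$. Hence $\partial_{d_1}\cdots\partial_{d_n}v=0$ in the sense of distributions.

On the other hand, $(\partial_1+\dots+\partial_m)v=1-1_{\{s\le0\}}$. Applying $\partial_1\cdots\partial_m$ gives, up to sign, the Dirac measure at the origin. This measure is not annihilated by $\partial_{d_1}\cdots\partial_{d_n}$, a contradiction. □

## 5. Summary and open questions

For rational data and a finite value function, continuous recourse actions can always be replaced by integer ones together with a bounded disturbance, without changing the expected costs. The jumps and kinks of the value function decide whether the original tender variables suffice. If they do not, exponentially many may be needed. For continuous value functions, a random technology matrix brings the number per realization back to $m$.

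These results concern structure, and we make no claim about running times. The programs behind Theorems 4.1 and 4.3 come from compactness arguments, and we have not bounded their size. The disturbance has continuously distributed components even if $\omega$ is discrete.

We leave three questions open.

(i) Can the matrix $M$ in Theorem 4.1 always be chosen nonnegative?

(ii) Corollary 2.1 gives a necessary condition for an arbitrary matrix $M$. What is the exact condition?

(iii) Does Theorem 4.3 hold for value functions with jumps?
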